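\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{How Disparate Are the Effects of Strategic Manipulation?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When one group can manipulate its features more cheaply than another, a classifier that never sees group membership may still treat the two differently. Hu, Immorlica \& Vaughan studied the direction of the resulting errors. We determine their size. For linear costs and slowly varying population densities, one explicit index $\Gamma$ gives both the least error of any classifier and the disparity between the groups at every equilibrium, up to constants that do not depend on the dimension or the costs. The result extends to smooth nonlinear costs and labels in the limit of small manipulations. With $d$ features, the equilibrium disparity can be smaller by a factor of order $d$ than that of the shifted hyperplanes studied previously. We also find that one half of the theorem of Hu et al., that undominated classifiers never wrongly admit a disadvantaged candidate, is false in general, and we characterize exactly when it holds. Finally, we show that a learner who can commit to random decisions has least error of order $\Gamma^2$, up to a squared doubly logarithmic factor.
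\end{abstract}

\section{Introduction}
A published decision rule favors those who can afford to meet it. Two equally prepared students may receive different admissions decisions because only one could pay for coaching. Two equally reliable borrowers may receive different offers because only one could rearrange her accounts before applying. The institution need not know which applicant is which, since the difference enters through the price of responding to its rule.

Hu, Immorlica \& Vaughan \cite{hu} modeled this situation as a game between a learner and two groups of candidates with unequal manipulation costs. Their Theorem~1 states that, with $d$ features and linear costs, every undominated classifier errs only in favor of the advantaged group and only against the disadvantaged one. The theorem does not say whether these errors are large or negligible. With one feature, their size can be read off from a pair of thresholds. With many features, the learner may choose an acceptance region of any shape, and she may steer candidates toward the features on which the groups are most alike. We therefore ask, \emph{``How unequally does the best classifier treat groups whose costs differ?''}

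We answer this question up to constant factors. We define an index $\Gamma$, the value of a small linear program in the two cost vectors and the true labeling rule. For slowly varying densities, every classifier commits inequality-reinforcing errors of order at least $\Gamma$, and some classifier has total error of that order. At every equilibrium, the share of people whose outcome depends on their group is also of order $\Gamma$ (Theorem~\ref{main}). The constants do not depend on the dimension. We then extend the result to nonlinear costs and nonlinear labels, which Hu et al.\ did not treat beyond one dimension (Theorem~\ref{smooth}).

These bounds also lead to a correction. Undominated classifiers do admit every qualified advantaged candidate, but an optimal classifier may have to admit some unqualified disadvantaged ones. We give a necessary and sufficient condition for the conclusion of Hu et al.\ to hold in all populations (Theorem~\ref{direction}), and we show that insisting on it can multiply the error by a factor of order $d$.

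Last, we consider interventions. Equalizing the costs of any $n$ features, including features irrelevant to the label, brings $\Gamma$ down to at most $1/n$. Randomized decisions reduce the error from order $\Gamma$ to nearly $\Gamma^2$, and no further (Theorem~\ref{random}).

\subsection{Related Work}
The Stackelberg model of strategic classification is due to Br\"uckner \& Scheffer \cite{bs} and Hardt et al.\ \cite{hardt}. Our model is that of Hu et al.\ \cite{hu}, and we reuse their shifted hyperplanes and their argument that rules out false negatives on the advantaged group. Milli et al.\ \cite{milli} and Keswani \& Celis \cite{kc} study disparities in what candidates must spend, whereas we study disparities in who is admitted. Diana et al.\ \cite{diana} minimize the largest group error. They show that conjunctions of thresholds suffice for separable costs, under assumptions that give all groups a common cheapest accepted point. That reduction does not apply here, because a candidate cannot lower one feature to pay for raising another. Zhang et al.\ \cite{zhang} find the optimal nonlinear classifier for a mixture of honest and strategic users when each feature is either free to change or immutable. We know of no earlier matching bounds on error or disparity, over all classifiers, for arbitrary pairs of ordered linear costs.

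In economics, Frankel \& Kartik \cite{fk} study the information lost when agents differ in gaming ability, and the use of wasteful ordeals for screening goes back at least to Nichols \& Zeckhauser \cite{nz}. Our classifiers impose an ordeal whose purpose is to use up nearly the same share of everyone's budget. They are random coverings in the spirit of Rogers \cite{rogers}. Our lower bound uses an elementary covering argument related to Riesz's rising sun lemma and to Kneser's inequality for parallel sets \cite{kneser}.

For one feature, Braverman \& Garg \cite{bg} show that randomized classifiers can improve accuracy. Perez-Richet \& Skreta \cite{ps} show that optimal tests let qualified agents falsify, while approving unqualified agents just often enough to deter them. Our randomized upper bound applies their device to our $d$-dimensional classifiers.

\section{Model Formalization}
A candidate has features $\bx\in\R^d$ and belongs to group $A$ or $B$. Group $m$ has population share $p_m>0$, feature density $\rho_m$, and cost vector $\bc_m$, where $0<c_{A,i}\le c_{B,i}$ for every $i$. A candidate is \emph{qualified} if $\bw^\top\bx\ge\tau$, where $\bw\ge0$ is nonzero.

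\begin{definition}[Strategic Classification Game with Groups \cite{hu}]
The learner publishes a closed acceptance region $F\subseteq\R^d$, which we call a classifier. A group $m$ candidate may then move from $\bx$ to any $\by\ge\bx$ at cost $\bc_m^\top(\by-\bx)$, and she gains $1$ if $\by\in F$. The admitted members of group $m$ are thus those in
\[
S_m=F-\Delta_m,\qquad\text{where }\Delta_m=\{\bz\ge0:\bc_m^\top\bz\le1\}.
\]
The learner's penalty $C(F)$ is $C_{FP}$ times the probability of a false positive plus $C_{FN}$ times the probability of a false negative, with $C_{FP},C_{FN}\in(0,1]$. An equilibrium classifier is one that attains $C^*=\inf_F C(F)$.
\end{definition}

Taking $F$ closed and breaking ties toward admission affect only null sets, and equilibria exist (Appendix~\ref{prelim}). Statements that a kind of error does not occur are meant up to null sets.

Write $\rho=p_A\rho_A+p_B\rho_B$ for the population density and for its measure. Since $\Delta_B\subseteq\Delta_A$, we have $S_B\subseteq S_A$. The \emph{disparity} of $F$ is
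\[
D(F)=\rho(S_A\setminus S_B),
\]
the share of people who would be admitted with group $A$'s costs and rejected with group $B$'s.

Let $R_m=\max_i w_i/c_{m,i}$ be the largest increase in $\bw^\top\bx$ that group $m$ can afford. We define the \emph{score} of $\bx$ and a norm by
\[
s(\bx)=\frac{\bw^\top\bx-\tau}{R_A},\qquad \|\bz\|=\sum_i c_{A,i}|z_i|.
\]
Let $\phi(\cdot)$ be the density of the score under $\rho$, and write $\phi=\phi(0)$.

\begin{definition}[Regular population]\label{regular}
For $\kappa>0$, a population is $\kappa$-regular if
\begin{enumerate}
\item[(i)] $\min\{C_{FP},C_{FN}\}\,p_m\rho_m\ge\kappa\rho$ for both groups, and
\item[(ii)] $\ln\rho_A$ and $\ln\rho_B$ are $(\kappa/4)$-Lipschitz in $\|\cdot\|$.
\end{enumerate}
\end{definition}

\subsubsection*{Remark on regularity}
A lower bound needs some assumption of this kind, since groups that occupy distant regions can be served separately without error. Condition (i) says that the groups overlap and that each kind of error matters. Condition (ii) says that one manipulation is small compared with the spread of the population. For example, two equally large groups with independent logistic features of scales $8/c_{A,i}$, identical distributions and unit penalties are $\frac12$-regular in every dimension. Section~\ref{sec:smooth} treats arbitrary positive continuous densities on $[0,1]^d$, the feature space of \cite{hu}.

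\section{Equilibrium Analysis}
We first treat linear costs, then pass to general smooth costs, and finally return to the direction of the learner's errors. Omitted proofs are in the appendix.

\subsection{Linear Costs}\label{sec:linear}
The classifiers $\{s\ge1\}$ and $\{s\ge1-\delta\}$, where $\delta=1-R_B/R_A$, are the shifted hyperplanes of \cite{hu}. The first is perfect for group $A$ and the second for group $B$. Each of them, and each threshold between them, treats the groups differently on a band of scores of width $\delta$. The following index replaces $\delta$ when all classifiers are allowed.

\begin{definition}[Disparity index]
\begin{equation}\label{index}
\Gamma=\min_{\bz\ge0,\ \bc_B^\top\bz=1}\Big[(\bc_B-\bc_A)^\top\bz+\max_i\Big(c_{A,i}-\frac{w_i}{R_A}\Big)z_i\Big].
\end{equation}
\end{definition}

Here $\bz$ is a move that exhausts group $B$'s budget. The first term is what group $A$ saves on the same move. The quantity $(c_{A,i}-w_i/R_A)z_i$ is what group $A$ wastes on feature $i$, compared with buying the same score in the cheapest way. If the maximum over $i$ were a sum, the value would be exactly $\delta$. Hence
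\[
\delta/d\le\Gamma\le\delta<1 .
\]

\begin{theorem}[Error and Disparity in $d$ Dimensions]\label{main}
In every $\kappa$-regular population, the following hold.
\begin{enumerate}
\item[(a)] Every classifier satisfies
\[
\rho(S_A\cap\{s<0\})+\rho(\{s\ge0\}\setminus S_B)\ge\phi\Gamma/9 .
\]
\item[(b)] The equilibrium penalty satisfies $\kappa\phi\Gamma/9\le C^*\le30\,\phi\Gamma$.
\item[(c)] Every equilibrium classifier $F$ satisfies
\[
\frac{\kappa^2}{50}\,\phi\Gamma\ \le\ D(F)\ \le\ \frac{30}{\kappa}\,\phi\Gamma .
\]
If only $C(F)\le C^*+\varepsilon$, both bounds hold up to an additive $2\varepsilon/\kappa$.
\end{enumerate}
\end{theorem}

Two lemmas explain this result. In both we assume $\Gamma>0$. Let $\alpha(\sigma)$ and $\beta(\sigma)$ be the conditional probabilities under $\rho$ of $S_A$ and $S_B$, given score $\sigma$. The first lemma says that a classifier that admits disadvantaged candidates at one score must admit advantaged candidates at lower scores, whatever its shape.

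\begin{lemma}[Comparison of Admission Rates]\label{compare}
In a regular population, every classifier satisfies $\alpha(\sigma-t)\ge\beta(\sigma)-2t/\Gamma$ for all $\sigma$ and all $t\ge0$.
\end{lemma}

The second lemma says that admission can rise from unlikely for group $A$ to likely for group $B$ within a band of width $O(\Gamma)$. Call $F$ \emph{tidy} if $\{s\ge1\}\subseteq F\subseteq\{s\ge0\}$.

\begin{lemma}[Sparse Classifiers]\label{sparse}
Let $\gamma=7\Gamma$ and $\ell\ge0$. There is a distribution over tidy classifiers such that, for every $\bx$ with score $\sigma$,
\begin{align*}
P[\bx\in S_A]&\le\min\{1,e^{(\sigma+\ell)/\gamma}\}&&\text{if }\sigma<0,\\
P[\bx\notin S_B]&\le\exp\big(-e^{(\sigma+\ell)/\gamma-2}\big)&&\text{if }\sigma\ge\max\{0,2\gamma-\ell\}.
\end{align*}
\end{lemma}

The randomness here is only a proof device, as candidates see the classifier that is drawn. The two lemmas give (a) and (b). Error alone does not imply disparity, because both groups might be misclassified at the same points. For (c) we show that a classifier with little disparity admits nearly everyone just below the true boundary. The learner would then gain by shifting it upward.

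\begin{example}\label{ex}
Let $d\ge3$, $\bw=\be_1$, $\bc_A=(1,\dots,1)$ and $\bc_B=(2,1,\dots,1)$. Only the first feature matters, and it costs group $B$ twice as much. Then $\delta=1/2$, while $\Gamma=1/(d-1)$. Near the boundary, the classifier of Lemma~\ref{sparse} requires irrelevant features to match an entry on a sparse list. In high dimension, reaching the list takes almost the whole budget of almost every candidate. Group $A$ then has little left to spend where it has an advantage.
\end{example}

Hu et al.\ also allow group $B$ a more lenient true label. Part (b) extends to that case. If $\omega$ is the $\rho$-measure of the points that are qualified only for group $B$, then
\[
\kappa\max\{\omega,\phi\Gamma/9\}\le C^*\le\omega+30\,\phi\Gamma .
\]
Indeed, $S_B\subseteq S_A$ forces an error at each such point, the errors counted in (a) remain errors, and the relabeling changes any penalty by at most $\omega$. We prove (c) only for a common label.

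\subsection{General Costs and Labels}\label{sec:smooth}
Now let features lie in $X=[0,1]^d$. The densities are positive and continuous, and $\kappa$ need only satisfy Definition~\ref{regular}(i). A move from $\bx$ to $\by\ge\bx$ costs $k(c_m(\by)-c_m(\bx))$, where $k$ is a scale parameter, and $\bx$ is qualified if $g(\bx)\ge0$. On a neighborhood of $X$, we assume that $c_A,c_B$ are $C^1$, that $g$ is $C^2$, and that
\[
0<\partial_ic_A\le\partial_ic_B,\qquad\partial_ig\ge0,\qquad\nabla g\ne0 .
\]
We also assume that the true boundary $\Sigma=X\cap\{g=0\}$ meets $\partial X$ in a set of zero surface area. For $\xi\in\Sigma$, compute $R_A(\xi)$ and $\Gamma(\xi)$ from $\bc_m=\nabla c_m(\xi)$ and the unit normal $\bw=\nabla g(\xi)/|\nabla g(\xi)|$. Integrating over surface area, put
\[
\overline\Gamma=\int_\Sigma\rho(\xi)R_A(\xi)\Gamma(\xi)\,d\xi .
\]

\begin{theorem}[Error and Disparity with Nonlinear Costs]\label{smooth}
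Let $F_k\subseteq X$ be equilibrium classifiers, or any classifiers whose penalties are within $o(1/k)$ of the infimum. As $k\to\infty$, every limit point of $kC(F_k)$ lies in $[\kappa\overline\Gamma/9,\ 30\overline\Gamma]$, and every limit point of $kD(F_k)$ lies in $[\kappa^2\overline\Gamma/50,\ 30\overline\Gamma/\kappa]$.
\end{theorem}

\subsection{The Direction of Errors}\label{sec:direction}
We return to linear costs on $\R^d$. A classifier is \emph{undominated} if no other has weakly smaller probabilities of both kinds of error, with one of them strictly smaller. Every equilibrium classifier is undominated.

Theorem~1 of \cite{hu} asserts that undominated classifiers have no false negatives on $A$ and no false positives on $B$. The first half is proved there by taking a union with the perfect classifier for $A$, and the second is left as analogous. The analogous operation is an intersection. However, a candidate who can reach each of two regions may be unable to reach their intersection, and the second half holds only in special cases.

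\begin{theorem}[When Errors Have One Direction]\label{direction}
Fix $\bw,\bc_A,\bc_B$. The following are equivalent.
\begin{enumerate}
\item[(1)] In every population, regular or not, no undominated classifier has false positives on group $B$.
\item[(2)] Either $\delta=0$, or $\bw$ has a single nonzero coordinate and that coordinate maximizes $c_{A,i}/c_{B,i}$.
\end{enumerate}
If (2) fails, there is a population in which every equilibrium has false positives on group $B$.
\end{theorem}

The failure can be large, and it does not require unusual distributions.

\begin{proposition}\label{gap}
In Example~\ref{ex} with a $\kappa$-regular population, $C^*\le30\phi/(d-1)$, while every classifier without false positives on $B$ has penalty at least $\kappa\phi/5$. Moreover, take equal groups uniform on $[0,1]^{250}$, unit penalties and $\tau=\frac12$, and multiply the costs of Example~\ref{ex} by a sufficiently large $k$. Then every equilibrium has false positives on $B$.
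\end{proposition}

\section{Learner Subsidy and Randomization Strategies}\label{sec:interventions}
\subsection{Subsidies on Individual Features}
The subsidies in \cite{hu} apply to a candidate's total cost. The index also describes subsidies for particular features. We consider their effect on outcomes and leave aside their price.

\begin{corollary}
In a $\kappa$-regular population, suppose a subsidy lowers $c_{B,i}$ to $c_{A,i}$ on any $n$ features. Then every equilibrium has disparity at most $30\phi/(\kappa n)$. If instead $c_{A,i}\le(1-b)c_{B,i}$ for all $i$, every equilibrium has disparity at least $\kappa^2\phi b/50$.
\end{corollary}

For the first claim, spread the budget in (\ref{index}) equally over the $n$ features, which gives $\Gamma\le1/n$. For the second, the first term in (\ref{index}) is always at least $b$. Both claims then follow from Theorem~\ref{main}(c). In contrast, subsidizing irrelevant features leaves $\delta$ unchanged.

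\subsection{Randomized Decisions}
A \emph{randomized classifier} is an upper semicontinuous function $f:\R^d\to[0,1]$. A candidate moves to a point $\by\ge\bx$ that maximizes $f(\by)-\bc_m^\top(\by-\bx)$ and is then admitted with probability $f(\by)$. Let $C^*_{\rm rand}$ be the infimum of the expected penalty, under any measurable rule for breaking ties.

\begin{theorem}[Randomization Squares the Index]\label{random}
In every $\kappa$-regular population with $\Gamma>0$,
\[
\frac{\kappa}{1100}\,\phi\Gamma^2\ \le\ C^*_{\rm rand}\ \le\ 500\,\phi\Gamma^2\Big(\ln\ln\frac{16}{\Gamma}\Big)^2 .
\]
\end{theorem}

Under a sparse classifier, the unqualified candidates who gain by manipulating have mass of order $\phi\Gamma$, and their typical gain is of order $\Gamma$. Following \cite{ps}, the learner offers them that gain as a probability of admission if they stay where they are. The lower bound shows that no other use of randomness is much cheaper.

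\section{Discussion}
The harm done by unequal costs depends on every feature that the learner observes, including those with no predictive value. If one group has a fixed proportional advantage on all of them, no acceptance region avoids a corresponding amount of error. If many features cost the two groups the same, an accuracy-seeking learner removes most of the disparity without any fairness constraint.

Low disparity need not mean that candidates are well served. Our classifiers equalize outcomes by making marginal candidates spend nearly the whole value of admission on arbitrary targets. They are also not monotone, and they rely on the assumption of \cite{hu} that features cannot be lowered. We leave open the corresponding index for monotone classifiers, the sharp constants in Theorem~\ref{main}, and whether the doubly logarithmic factor in Theorem~\ref{random} is needed.

\begin{thebibliography}{99}
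\bibitem{hu} L. Hu, N. Immorlica, and J. Wortman Vaughan. The disparate effects of strategic manipulation. In \emph{FAT*}, 2019. arXiv:1808.08646.
\bibitem{bs} M. Br\"uckner and T. Scheffer. Stackelberg games for adversarial prediction problems. In \emph{KDD}, 2011.
\bibitem{hardt} M. Hardt, N. Megiddo, C. Papadimitriou, and M. Wootters. Strategic classification. In \emph{ITCS}, 2016.
\bibitem{milli} S. Milli, J. Miller, A. D. Dragan, and M. Hardt. The social cost of strategic classification. In \emph{FAT*}, 2019.
\bibitem{kc} V. Keswani and L. E. Celis. Addressing strategic manipulation disparities in fair classification. arXiv:2205.10842, 2022.
\bibitem{diana} E. Diana, S. Sharifi-Malvajerdi, and A. Vakilian. Minimax group fairness in strategic classification. arXiv:2410.02513, 2024.
\bibitem{zhang} L. Zhang, X. Fang, T. Zhu, J. Ma, D. Gui, and T. Wang. Multimodal strategic classification under asymmetric costs. arXiv:2612.39537, 2026.
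\bibitem{fk} A. Frankel and N. Kartik. Muddled information. \emph{Journal of Political Economy}, 127(4), 2019.
\bibitem{nz} A. L. Nichols and R. J. Zeckhauser. Targeting transfers through restrictions on recipients. \emph{American Economic Review}, 72(2), 1982.
\bibitem{rogers} C. A. Rogers. A note on coverings. \emph{Mathematika}, 4, 1957.
\bibitem{kneser} M. Kneser. \"Uber den Rand von Parallelk\"orpern. \emph{Mathematische Nachrichten}, 5, 1951.
\bibitem{bg} M. Braverman and S. Garg. The role of randomness and noise in strategic classification. arXiv:2005.08377, 2020.
\bibitem{ps} E. Perez-Richet and V. Skreta. Test design under falsification. \emph{Econometrica}, 90(3):1109--1142, 2022.
\end{thebibliography}

\appendix
\section{Appendix}
\subsection{Proofs from Section~\ref{sec:linear}}
\subsubsection{Notation and preliminary facts}\label{prelim}
Rescale, translate and reorder the coordinates so that $\bc_A=(1,\dots,1)$ and $s(\bx)=\sum_ir_ix_i$, with $0\le r_i\le r_1=1$. Put
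\[
q_i=c_{A,i}/c_{B,i},\qquad a_i=1-r_i,\qquad b_i=1-q_i .
\]
Substituting $z_i=q_i\zeta_i$ in (\ref{index}), with $\zeta$ ranging over probability vectors, gives
\begin{equation}\label{normal}
\Gamma=\min_\zeta\Big[\sum_ib_i\zeta_i+\max_iq_ia_i\zeta_i\Big],\qquad\delta=\min_i\,(b_i+q_ia_i).
\end{equation}
In a regular population, summing (i) over the groups gives $\kappa\le\frac12$. We write $L=\kappa/4\le\frac18$. Both $\ln\rho$ and $\ln\phi(\cdot)$ are $L$-Lipschitz.

\medskip\noindent\textbf{Tidying.} Scores never fall under manipulation, and they rise by at most $1$. So replacing $F$ by $(F\cap\{s\ge0\})\cup\{s\ge1\}$ creates no new error. As in \cite{hu}, it removes every false negative on group $A$. A tidy classifier errs only where $|s|\le1$, and $\{s\ge1\}$ errs only where $0\le s<1$. In a regular population this gives $C^*\le e^L\phi\le1.14\phi$.

\medskip\noindent\textbf{Existence of equilibria.} For closed $F$, each point of $(F-\Delta_m)\setminus(F-\operatorname{int}\Delta_m)$ lies in a simplex whose interior misses this set. The set is therefore null by the Lebesgue density theorem. Since $F-\operatorname{int}\Delta_m$ is unchanged when an arbitrary $F$ is replaced by its closure, closures and ties do not matter.

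Take a minimizing sequence of tidy $F_n$. Along a subsequence, $\operatorname{dist}(\cdot,F_n)$ converges locally uniformly to $\operatorname{dist}(\cdot,F)$ for a closed $F$. Points of $F-\operatorname{int}\Delta_m$ eventually lie in $F_n-\Delta_m$, and points outside $F-\Delta_m$ eventually do not. Dominated convergence gives $C(F)=C^*$. The same compactness argument applies to linear costs on the cube.

\begin{lemma}[Trimming a Union of Boxes]\label{trim}
Let $\nu$ be a measure on $\R^n$ with a positive continuous density that varies by a factor of at most $\Lambda$ on every axis-parallel segment of length $1$. Let $(\bx,\bz)$ range over a closed subset of $\R^n\times[0,1]^n$, and let $\lambda_i\in[0,1/\Lambda]$. Then
\[
\nu\Big(\bigcup\prod_i[x_i+\lambda_iz_i,\,x_i+z_i]\Big)\ge\prod_i(1-\Lambda\lambda_i)\cdot\nu\Big(\bigcup\prod_i[x_i,\,x_i+z_i]\Big).
\]
\end{lemma}
\begin{proof}
Trim one coordinate at a time. All the unions are closed, so by Fubini's theorem it suffices to take $n=1$. Each interval $I$ is replaced by a subinterval $I'$ with the same right endpoint and $\nu(I')\ge(1-\Lambda\lambda)\nu(I)$. Points covered only by degenerate intervals survive. The union of the other intervals agrees with a countable subunion up to a countable set. It thus suffices to treat finitely many intervals.

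Discard those contained in others, and order the rest as $I_1,I_2,\dots$ from left to right. The sets $J_j=I_j\setminus I_{j-1}$, with $I_0=\emptyset$, partition the union. Since $J_j$ and $I_j'$ are intervals with the same right endpoint, one contains the other. In both cases $\nu(J_j\cap I_j')\ge(1-\Lambda\lambda)\nu(J_j)$. Summing over $j$ completes the proof.
\end{proof}

\subsubsection{Proof of Lemma~\ref{compare}}
We prove a version that also covers randomized classifiers $f$. For $\pi\in(0,1]$ and $u\ge0$, define the closed sets
\begin{align*}
E&=\{\bx:\text{some }\by\ge\bx\text{ has }f(\by)\ge\max\{\pi,\ \bc_B^\top(\by-\bx)\}\},\\
G&=\{\bx:\text{some }\by\ge\bx\text{ has }f(\by)\ge\max\{\pi,\ u+\bc_A^\top(\by-\bx)\}\}.
\end{align*}
We claim that for all $\sigma$ and $t\ge0$,
\begin{equation}\label{general}
\rho(G\mid s=\sigma-t)\ge\rho(E\mid s=\sigma)-\frac{2\eta}{\Gamma},\qquad\text{where }\eta=\frac{t+u}{\pi}.
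\end{equation}
The lemma is the case $f=\mathbf 1_F$, $\pi=1$, $u=0$. We may assume $\eta<\Gamma/2$.

\medskip\noindent\textbf{Choosing how much to trim.} If $b_i<\Gamma$, then $q_ia_i>0$, because $b_i+q_ia_i\ge\delta\ge\Gamma$. If there are such indices, take $\zeta_i$ proportional to $1/(q_ia_i)$ on them and zero elsewhere. Then (\ref{normal}) gives
\[
\sum_{i:\,b_i<\Gamma}\frac{\Gamma-b_i}{q_ia_i}\le1 .
\]
Set $\lambda_i=(\eta-b_i)/(q_ia_i)$ if $b_i<\eta$, and $\lambda_i=0$ otherwise. In particular $\lambda_1=0$. Since $\eta-b_i\le(\eta/\Gamma)(\Gamma-b_i)$, we have
\begin{equation}\label{lambda}
\sum_i\lambda_i\le\eta/\Gamma,\qquad b_i+q_ia_i\lambda_i\ge\eta\quad\text{for all }i .
\end{equation}

\noindent\textbf{Each point of $E$ yields a box in $G$.} Describe a point by its score and by $\bar\bx=(x_2,\dots,x_d)$. Let $\bx\in E$ have score $\sigma$ and witness $\by=\bx+\bz$. Take any $v_i\in[\lambda_iz_i,z_i]$ for $i\ge2$, and let $\bx'$ have score $\sigma-t$ and $x_i'=x_i+v_i$ for $i\ge2$. Then $x_1'=x_1-t-\sum_{i\ge2}r_iv_i$, so $\bx'\le\by$. By (\ref{lambda}), the cost to group $A$ of moving from $\bx'$ to $\by$ is
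\[
t+\sum_iz_i-\sum_{i\ge2}a_iv_i\ \le\ t+\sum_i\frac{z_i}{q_i}(1-b_i-q_ia_i\lambda_i)\ \le\ t+(1-\eta)f(\by)\ \le\ f(\by)-u .
\]
Hence the section of $G$ at score $\sigma-t$ contains $\prod_{i\ge2}[x_i+\lambda_iz_i,x_i+z_i]$.

\medskip\noindent\textbf{Comparing measures.} Let $\nu_\sigma$ be the conditional law of $\bar\bx$ given score $\sigma$. Changing $x_i$ by at most $1$ at fixed score is a displacement of norm at most $2$. So Lemma~\ref{trim} applies to $\nu_\sigma$ with $\Lambda=\frac32\ge e^{2L}$. The pairs $(\bar\bx,\bar\bz)$ above form a closed set, and their untrimmed boxes cover the section of $E$. Also $\nu_{\sigma-t}\ge e^{-2Lt}\nu_\sigma$. Therefore
\[
\rho(G\mid s=\sigma-t)\ge\Big(1-\frac t4\Big)\Big(1-\frac{3\eta}{2\Gamma}\Big)\rho(E\mid s=\sigma).
\]
Since $t\le\eta/\Gamma$, this implies (\ref{general}). \qed

\subsubsection{Proof of Lemma~\ref{sparse}}
Tidying preserves both bounds, so the classifiers we construct need not be tidy. If $\delta\le14\Gamma$, take $F=\{s\ge1-\ell\}$. Then $S_A=\{s\ge-\ell\}$ and $S_B=\{s\ge\delta-\ell\}$, and both bounds hold. From now on assume $\delta>14\Gamma$, so that $\Gamma<1/14$.

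\medskip\noindent\textbf{Choosing the features.} Let $\zeta$ attain (\ref{normal}), and let $I=\{i:b_i\le2\Gamma\}$. Markov's inequality gives $\sum_{i\in I}\zeta_i\ge\frac12$. For $i\in I$ we have $q_i\ge\frac67$ and $q_ia_i\ge\delta-2\Gamma>12\Gamma$. Thus $1\notin I$, and $q_ia_i\zeta_i\le\Gamma$ gives $\zeta_i<\frac1{12}$. Choose $j\in I$ with the smallest $a_j$, and put
\[
J=I\setminus\{j\},\qquad\theta=\frac12\sum_{i\in J}\frac1{a_i}\ \ge\ \frac1{2\Gamma}\sum_{i\in J}q_i\zeta_i\ \ge\ \frac5{28\Gamma}\ \ge\ \frac1\gamma .
\]
Since $|J|\le2\theta$ and $\ln(1/q_i)\le b_i/q_i\le7\Gamma/3$ on $J$, we also have $\prod_{i\in J}q_i\ge e^{-5\theta\Gamma}$.

Let $\mu$ be the probability measure on the simplex $\{\bz\in\R^J:\bz\ge0,\ \sum_{i\in J}z_i\le1\}$ with density $Z^{-1}\exp(-\theta\sum_{i\in J}a_iz_i)$, where $Z$ is the normalizing constant. Write $z_j=1-\sum_{i\in J}z_i$. For $i\in J$, the product $z_iz_j$ vanishes at both ends of each chord of the simplex in direction $i$. Integration by parts along these chords gives
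\[
\E_\mu z_j-\E_\mu z_i=\theta a_i\,\E_\mu[z_iz_j].
\]
Divide by $\theta a_i$ and sum over $J$ to obtain
\[
2\,\E_\mu z_j=\sum_{i\in J}\frac{\E_\mu z_i}{\theta a_i}+\E_\mu[z_j(1-z_j)]\le\frac1{\theta a_j}+\E_\mu z_j .
\]
So $\theta a_j\E_\mu z_j\le1$, and Jensen's inequality gives $\E_\mu e^{-\theta a_jz_j}\ge e^{-1}$.

\medskip\noindent\textbf{The classifier.} Draw a Poisson process of \emph{targets} $(\bp,t)\in\R^J\times\R$ with intensity $Z^{-1}\theta e^{\theta(t+\ell-1)}\,d\bp\,dt$. Let $F$ consist of all $\by$ such that $\by_J=\bp$ and $s(\by)\ge t$ for some target. Almost surely, only finitely many targets contribute to any bounded region, so $F$ is closed. Fix $\bx$ with score $\sigma$.

A group $A$ candidate must spend $z_i=p_i-x_i$ on each $i\in J$, and she does best to spend the rest on feature $1$. She then reaches score $\sigma+1-\sum_{i\in J}a_iz_i$. Integrating the intensity, the expected number of targets she can reach is $e^{\theta(\sigma+\ell)}$. Since $\theta\ge1/\gamma$, the first bound follows.

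A group $B$ candidate who spends $z_i$ on each $i\in J$ reaches $p_i=x_i+q_iz_i$. Let her spend the remainder $z_j$ on feature $j$. Since $q_ir_i\ge1-a_i-2\Gamma$ on $I$, she reaches score at least $\sigma+1-2\Gamma-\sum_{i\in I}a_iz_i$. The number of targets she can reach is therefore Poisson with mean at least
\[
e^{\theta(\sigma+\ell-2\Gamma)}\Big(\prod_{i\in J}q_i\Big)\E_\mu e^{-\theta a_jz_j}\ \ge\ e^{\theta(\sigma+\ell-\gamma)-1}\ \ge\ e^{\theta(\sigma+\ell-2\gamma)} .
\]
When $\sigma+\ell\ge2\gamma$, this is at least $e^{(\sigma+\ell)/\gamma-2}$, which gives the second bound. \qed

\subsubsection{Proof of Theorem~\ref{main}}
At each point of $S_A\setminus S_B$, one of the groups is misclassified. Hence $D(F)\le C(F)/\kappa$, and the upper bound in (c) follows from (b). If $\Gamma=0$, then $\delta=0$ and $\{s\ge1\}$ is perfect, so the theorem holds. Assume $\Gamma>0$.

\medskip\noindent\textbf{Part (a).} By Lemma~\ref{compare}, $\alpha(-t)+1-\beta(t)\ge1-4t/\Gamma$. The sum in (a) is thus at least
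\[
e^{-L/4}\phi\int_0^{\Gamma/4}(1-4t/\Gamma)\,dt\ge\phi\Gamma/9 .
\]

\noindent\textbf{Part (b).} The lower bound follows from (a) and Definition~\ref{regular}(i). For the upper bound, use Lemma~\ref{sparse} with $\ell=0$. Since $S_B\subseteq S_A$, its two estimates bound the probability that either group is misclassified at $\bx$. Errors occur only where $|s|\le1$, so the expected penalty is at most
\[
e^L\phi\Big(\int_{-\infty}^0e^{\sigma/\gamma}\,d\sigma+2\gamma+\int_0^\infty\exp(-e^{\sigma/\gamma})\,d\sigma\Big)\le e^L\phi\,(3+e^{-1})\gamma\le30\,\phi\Gamma .
\]

\noindent\textbf{Part (c).} Let $C(F)\le C^*+\varepsilon$, and write $D=D(F)$. Tidying removes the false negatives on $A$ and adds no error, so $\rho(\{s\ge0\}\setminus S_A)\le\varepsilon/\kappa$. Put $t=\kappa\Gamma/12$ and $W=\{-t\le s<0\}$. Then $e^{Lt}\le1.01$ and $\rho(W)\ge0.99\,t\phi$.

We first show that small disparity forces most of $W$ to be admitted. Integrating Lemma~\ref{compare} over $\sigma\in[0,t)$ against $\phi(\sigma-t)$ gives
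\[
\rho(W\setminus S_A)\le e^{Lt}\rho(\{s\ge0\}\setminus S_B)+\frac\kappa6\rho(W).
\]
The set $\{s\ge0\}\setminus S_B$ lies in $S_A\setminus S_B$ up to measure $\varepsilon/\kappa$, and it is disjoint from $W$. Adding $\rho(W\cap S_A\setminus S_B)$ to both sides therefore gives
\begin{equation}\label{almostall}
\rho(W\setminus S_B)\le1.01\Big(D+\frac\varepsilon\kappa\Big)+\frac\kappa6\rho(W).
\end{equation}

Next consider the stricter classifier $F'=(F+t\be_1)\cup\{s\ge1\}$. If a group $m$ candidate at $\bx$ is a false positive under $F'$, then $\bx-t\be_1\in S_m\cap\{s<-t\}$. If she is a false negative, then $m=B$ and $\bx-t\be_1\in\{s\ge-t\}\setminus S_B$. Translating by $t\be_1$, we get
\[
e^{-Lt}C^*\le e^{-Lt}C(F')\le C(F)-\kappa\rho(W\cap S_A)+\rho(W\setminus S_B).
\]
Since $\rho(W\cap S_A)\ge\rho(W)-\rho(W\setminus S_B)$ and $\kappa\le\frac12$, it follows that
\[
\kappa\rho(W)\le LtC^*+\varepsilon+\tfrac32\rho(W\setminus S_B).
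\]
Substitute (\ref{almostall}), $L=\kappa/4$ and $C^*\le1.14\phi$ to obtain
\[
1.52\Big(D+\frac\varepsilon\kappa\Big)+\varepsilon\ \ge\ \tfrac34\kappa\rho(W)-0.285\,\kappa t\phi\ \ge\ 0.45\,\kappa t\phi .
\]
With $t=\kappa\Gamma/12$, this yields $D\ge\kappa^2\phi\Gamma/50-2\varepsilon/\kappa$. \qed

\subsection{Proofs from Section~\ref{sec:smooth}}
\subsubsection{Proof of Theorem~\ref{smooth}}
We cut a neighborhood of $\Sigma$ into cells and compare each cell with a linear game. All estimates are uniform over cells and classifiers.

Fix $M$ such that no affordable move changes $g$ by more than $M/k$. Replacing $F_k$ by $(F_k\cap\{g\ge0\})\cup\{g\ge M/k\}$ within $X$ creates no new error. By near-optimality, it changes outcomes only on a set of volume $o(1/k)$, so we make this replacement. Every classifier below differs from the qualified region of its game only where $|g|=O(1/k)$, or within $O(1/k)$ of the true hyperplane in a linear game. Its errors and disparity are then confined to a layer of the same form.

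\medskip\noindent\textbf{Cells.} The function $g$ increases along $\mathbf 1=(1,\dots,1)$ at a rate bounded away from zero, so $\Sigma$ is a graph over part of $\mathbf 1^\perp$. Partition $\mathbf 1^\perp$ into cubes of side $k^{-2/3}$, and consider the columns over them in direction $\mathbf 1$. Keep each column that contains a point $\xi\in\Sigma$ at distance at least $k^{-1/2}$ from $\partial X$, and fix one such $\xi$. Its \emph{cell} $T$ is the part of the column within height $M'k^{-2/3}$ of $\xi$. The constant $M'$ is large enough that the layer avoids both ends of $T$. For large $k$, the cells lie in $X$.

Put $V=k^{-1-2(d-1)/3}$. There are $O(1/(kV))$ cells, and the layer has volume $O(V)$ in each. The rest of the layer lies within $O(k^{-1/2})$ of $\partial X$. It has volume $o(1/k)$, because $\Sigma\cap\partial X$ has zero area.

The \emph{model game} of $T$ is the linear game on $\R^d$ with cost vectors $k\nabla c_m(\xi)$, with the tangent plane at $\xi$ as true boundary, and with densities $\rho_m(\xi)\exp(-\frac\kappa4\operatorname{dist}(\bx,T))$. Distance here is measured in that game's norm. The densities satisfy Definition~\ref{regular}. Their total masses are not $1$, but the proof of Theorem~\ref{main} does not use that normalization. The model game has index $\Gamma(\xi)$, and its score density at zero is
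\begin{equation}\label{phiT}
\phi_T=(1+o(1))\,\rho(\xi)R_A(\xi)\operatorname{area}(\Sigma\cap T)/k .
\end{equation}

\noindent\textbf{Comparison.} Suppose a classifier $F$ in the original game and a classifier $G$ in the model game agree on the interior of $T$. We claim that the contributions of $T$ to the penalty and disparity of $F$ differ by $o(V)$ from the penalty and disparity of $G$.

Only candidates in the layers matter. Those within $O(1/k)$ of the walls of $T$, and those outside $T$ in the model game, have mass $O(k^{-1/3}V)$. So do those whose labels differ between the games, since $\Sigma\cap T$ lies within $O(k^{-4/3})$ of its tangent plane. On $T$, the densities agree up to a factor $1+o(1)$, and so do the costs of moves.

Let $G_0$ be the part of $G\cap T$ within a sufficiently large multiple of $1/k$ from $\Sigma$. For some $\epsilon_k\to0$, every remaining candidate whose outcome differs between the games lies in
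\[
\big(G_0-(1+\epsilon_k)\Delta_m\big)\setminus\big(G_0-(1-\epsilon_k)\Delta_m\big),
\]
where $\Delta_m$ belongs to the model game. The first set has volume $O(V)$. It is the union of the boxes $[\by-\bz,\by]$ with $\by\in G_0$ and $\bz\in(1+\epsilon_k)\Delta_m$. By Lemma~\ref{trim} for Lebesgue measure, the second set fills at least a fraction $(1-2\epsilon_k)^d$ of it. The difference has volume $o(V)$, which proves the claim.

\medskip\noindent\textbf{Summing over cells.} Let $C_T^*$ be the equilibrium penalty of the model game. Use a tidy model equilibrium inside each cell and $\{g\ge0\}$ elsewhere, taking the closure. By the comparison, this classifier has penalty $\sum_TC_T^*+o(1/k)$. Hence $C(F_k)\le\sum_TC_T^*+o(1/k)$.

Conversely, let $G_T$ agree with $F_k$ inside $T$ and with the model's qualified region outside, again taking the closure. Write its penalty as $C_T^*+\varepsilon_T$. By the comparison,
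\[
C(F_k)=\sum_T(C_T^*+\varepsilon_T)+o(1/k),\qquad D(F_k)=\sum_TD(G_T)+o(1/k).
\]
Thus $\sum_T\varepsilon_T=o(1/k)$. Apply Theorem~\ref{main}(b) and (c) in each model game and sum. The function $\rho R_A\Gamma$ is continuous on $\Sigma$, so (\ref{phiT}) gives $k\sum_T\phi_T\Gamma(\xi)\to\overline\Gamma$. The theorem follows. \qed

\subsection{Proofs from Section~\ref{sec:direction}}
We use the coordinates of Appendix~\ref{prelim}. If $\rho_B$ is positive everywhere, a classifier without false positives on $B$ lies in $\{s\ge1-\delta\}$. Indeed, any lower accepted point can be reached from an open set of unqualified group $B$ candidates.

\subsubsection{Proof of Theorem~\ref{direction}}
\textbf{(2) implies (1).} If $\delta=0$, then $\{s\ge1\}$ is perfect, so undominated classifiers make no errors. Otherwise $s(\bx)=x_1$ and $q_1=\max_iq_i$. Given $F$, let
\[
F'=\big((S_B\cap\{s\ge0\})+q_1\be_1\big)\cup\{s\ge1\}.
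\]
This classifier has no false positives on $B$ and no new false negatives. Suppose an unqualified group $A$ candidate $\bx'$ reaches $\bx+q_1\be_1$, where $\bx\in S_B$ and $x_1\ge0$. Then $\bx'\le\bx$ and $\|\bx-\bx'\|\le1-q_1$. From $\bx$, she can reach $F$ at a further cost of at most $\max_iq_i=q_1$. So she was already admitted under $F$. Hence $F'$ dominates $F$ whenever $F$ has false positives on $B$.

\medskip\noindent\textbf{The converse.} Suppose (2) fails, so that $\delta>0$. We first find $\by\in\Delta_B$ with the following property:
\begin{quote}
For every $\by'\in\Delta_B$ with $s(\by')=1-\delta$, the simplex $\by'-\Delta_A$ meets the open set $O=\{s<0\}\setminus(\by-\Delta_A)$.
\end{quote}
If $r_j>0$ for some $j\ge2$, take $\by=0$. When $y_i'>0$ for some $i\ge2$, the point $\by'-\be_1$ lies in both sets. Otherwise $\by'=(1-\delta)\be_1$, and $\epsilon\be_1-\delta\be_j$ lies in both for small $\epsilon>0$. If instead $s(\bx)=x_1$, then $q_j>q_1$ for some $j$, and we take $\by=q_j\be_j$. Now $\by'=q_1\be_1$. The point $\by'-\be_1$ lies in $O$, since its distance from $\by$ is $q_j+1-q_1>1$.

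For each $n$, consider the following population, with equal shares and unit penalties. Group $A$ has a fixed density that is positive exactly on $O$. Group $B$ puts weight $1/n$ on an everywhere positive density. It spreads the rest uniformly on
\[
U_n=\big((\by-\Delta_B)\cap\{\|\bx\|\le1/n\}\big)+\be_1/n,
\]
a set of qualified points with positive volume. The one-point classifier $\{\by+\be_1/n\}$ admits the group $B$ candidates in $U_n$, and its false positives on $A$ have probability tending to zero. So the equilibrium penalty tends to zero.

Suppose that for infinitely many $n$ some equilibrium $F_n$ has no false positives on $B$. For large $n$, it must contain a point $\by_n$ that group $B$ can reach from $U_n$, and $s(\by_n)\ge1-\delta$. A subsequence converges to some $\by'\in\Delta_B$ with $s(\by')=1-\delta$. Group $A$'s false positive probability is at least its mass on $\by_n-\Delta_A$. This tends to its mass on $\by'-\Delta_A$, which is positive by the property above. That contradicts the vanishing penalty. Hence for large $n$ every equilibrium has false positives on $B$. Equilibria exist and are undominated, so (1) fails. \qed

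\subsubsection{Proof of Proposition~\ref{gap}}
The bound on $C^*$ is Theorem~\ref{main}(b). A classifier without false positives on $B$ lies in $\{s\ge\frac12\}$. If it admits a group $B$ candidate with $0\le s(\bx)<\frac14$, her move has $z_1>\frac14$, and the same move costs group $A$ less than $\frac34$. So for every $\bx$ in this band, either $\bx$ is a false negative for $B$ or $\bx-\be_1/4$ is a false positive for $A$. The penalty is therefore at least $\kappa e^{-L/2}\phi/4\ge\kappa\phi/5$.

On the cube, the same argument applies after discarding accepted points with a zero coordinate, which only a null set of candidates can reach. The band has volume $1/(4k)$, so the penalty is at least $1/(8k)$. By Theorem~\ref{smooth}, $\limsup kC^*\le30/249<1/8$. \qed

\subsection{Proofs from Section~\ref{sec:interventions}}
\subsubsection{Proof of Theorem~\ref{random}}
\textbf{Lower bound.} Use (\ref{general}) with $\pi=\frac12$ and $u=\Gamma/16$. A best response has nonnegative payoff, so a group $B$ candidate outside $E$ is rejected with probability more than $\frac12\ge u$. A group $A$ candidate in $G$ has payoff at least $u$, so she is admitted with probability at least $u$. For $0<t\le\Gamma/32$, comparing scores $t$ and $-t$ gives
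\[
\rho(G\mid s=-t)+1-\rho(E\mid s=t)\ge1-\frac{4(2t+u)}\Gamma\ge\frac12 .
\]
The penalty is thus at least $\kappa e^{-L/32}\phi\cdot\frac\Gamma{32}\cdot\frac u2\ge\kappa\phi\Gamma^2/1100$.

\medskip\noindent\textbf{Upper bound.} Put $N=\ln\ln(16/\Gamma)\ge1$, and draw $F$ from Lemma~\ref{sparse} with $\ell=(N+2)\gamma\le3N\gamma$. Let $U(\bx)\in[0,1]$ be the best payoff of a group $A$ candidate at $\bx$ under $F$. This function is upper semicontinuous, equals $1$ on $F$, and vanishes where $s<-1$. It satisfies $U(\by)\le U(\bx)+\|\by-\bx\|$ for $\by\ge\bx$. For small $\epsilon>0$, define the upper semicontinuous classifier
\[
f(\by)=\begin{cases}\epsilon+(1-\epsilon)U(\by)&\text{if }\by\in F\text{ or }s(\by)\le0,\\0&\text{otherwise.}\end{cases}
\]
An unqualified candidate who moves from $\bx$ to $\by\ne\bx$ raises $f$ by at most $(1-\epsilon)\|\by-\bx\|$. This is less than her cost in either group, so she stays. A candidate with positive score can reach only points where $f=\mathbf 1_F$, so her outcome is the same as under $F$. The penalty of $f$ is therefore at most
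\[
\epsilon+\int_{\{s<0\}}U\,d\rho+\rho(\{s\ge0\}\setminus S_B).
\]
If $U(\bx)\ge t>0$, then $\bx-t\be_1\in S_A$. By Lemma~\ref{sparse}, the expectation of the integral is at most
\[
e^L\phi\int_{-\infty}^0\!\int_0^\infty\min\{1,e^{(\sigma-t+\ell)/\gamma}\}\,dt\,d\sigma=e^L\phi\Big(\frac{\ell^2}2+\ell\gamma+\gamma^2\Big)\le416.5\,e^L\phi N^2\Gamma^2 .
\]
The expectation of the last term is at most
\[
e^L\phi\int_0^\infty\exp(-e^{N+\sigma/\gamma})\,d\sigma\le e^L\phi\,\gamma\exp(-e^N)=\tfrac7{16}e^L\phi\Gamma^2 .
\]
Since $417e^L<500$, some fixed $F$ gives penalty at most $\epsilon+500\,\phi N^2\Gamma^2$. Letting $\epsilon\to0$ completes the proof. \qed

\end{document}
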